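\documentclass[a4paper,12pt]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{prob}[thm]{Problem}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}

\title{Robust Optimization Is Nearly Sample-Optimal for\\
Linear Programs, but Not for Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision computed from estimated parameters is often required to satisfy the true constraint with high probability.
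Robust optimization with an ellipsoid is the usual way to obtain such a decision, and much work has gone into making the ellipsoid smaller.
We ask whether some other method could succeed with far less data.
For Gaussian data and every linear or second-order cone program with an uncertain objective or one uncertain constraint, the answer is no.
Robust optimization with a validated scale needs at most $O(\log^2 N)$ times as many samples as the best algorithm designed for that program, where $N$ is the size of the program, apart from the samples used to estimate the covariance.
We also give a formula for the optimal number of samples, up to the same factor.
With $d$ parameters, this number can be $\sqrt d$ times smaller than what uniform error bounds require.
The factor $\log^2N$ is attained by a portfolio problem, however the scale is chosen.
For semidefinite programs, the loss can be polynomial.
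\end{abstract}

\section{Introduction}\label{secIntro}
\subsection{Problem Setting}
When a constraint contains estimated parameters, a decision that looks feasible may not be.
We study how much data is needed to avoid this in the program
\begin{align}
\min_{x\in\cX} f(x)\quad\text{s.t.}\quad g(x,\theta):=\theta^\top v(x)+b(x)\ge0. \label{nominal}
\end{align}
Here $\theta\in\bR^d$, the maps $f$, $v$ and $b$ are affine, and the compact convex set $\cX$ collects the deterministic constraints.
An uncertain linear objective takes this form after an epigraph variable is added.
The true parameter $\theta^*$ is seen only through i.i.d.\ samples from $\cN(\theta^*,\Sigma^*)$, where $\Sigma^*\succ O$.

The usual remedy is to impose the constraint on an ellipsoid of parameters.
Write $\|v\|_\Sigma:=(v^\top\Sigma v)^{1/2}$.
The \emph{robust problem} with center $\theta$, shape $\Sigma$ and scale $\mu\ge0$ is
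\begin{align}
\min_{x\in\cX} f(x)\quad\text{s.t.}\quad g(x,\theta)\ge\mu\|v(x)\|_\Sigma. \label{robust}
\end{align}
We call its minimizers \emph{robust solutions} and denote its value by $F(\mu;\theta,\Sigma)$, which is $\infty$ if it is infeasible.

Yabe and Maehara~\cite{YM} asked for the best way of choosing $\mu$ from data.
They give an infeasible decision infinite cost, and compare the value-at-risk of the cost with $F(\lambda;\theta^*,\Sigma^*)$, the best cost available with true margin $\lambda$.
We keep this criterion and admit all algorithms.
An algorithm, possibly randomized, returns a point of $\cX$ or abstains.
It \emph{meets the target $t$ at margin $\lambda>0$ with error $\delta$} if the following hold for every $\theta^*\in\bR^d$.
\begin{itemize}
\item[(S)] The probability that it returns an $x$ with $g(x,\theta^*)<0$ is at most $\delta$.
\item[(T)] If $F(\lambda;\theta^*,\Sigma^*)\le t$, then with probability at least $1-\delta$ it returns an $x$ with $g(x,\theta^*)\ge0$ and $f(x)\le t$.
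\end{itemize}
The conclusion of (T) says that the value-at-risk is at most $t$.
Let $n^*(t,\lambda)\ge1$ be the least number of samples with which some algorithm meets $t$ at margin $\lambda$ with error $1/3$.
That algorithm may depend on the program and on $t$, $\lambda$ and $\Sigma^*$, and its running time is unrestricted.

\begin{prob}\label{prob}
For a given program~\eqref{nominal}, determine $n^*(t,\lambda)$ and decide whether robust optimization attains it.
\end{prob}

The program in Problem~\ref{prob} is fixed.
A lower bound may vary $\theta^*$, but it may not choose a convenient domain, objective or right-hand side.

\subsection{Standard Approach}
Let $\hat\theta_n$ be the sample mean.
If $\|\hat\theta_n-\theta^*\|_{\Sigma^{*-1}}\le\lambda/2$, then a robust solution with center $\hat\theta_n$, shape $\Sigma^*$ and scale $\lambda/2$ is truly feasible and costs at most $F(\lambda;\theta^*,\Sigma^*)$.
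Markov's inequality therefore gives the following bound.

\begin{fact}\label{factBase}
It holds that $n^*(t,\lambda)\le\lceil12d/\lambda^2\rceil$.
\end{fact}

Empirical domain reduction~\cite{YM} improves this argument by bounding the error uniformly over the plausible optimizers only.
If the optimizer is unique, the dependence on $d$ disappears as $n\to\infty$ with the instance held fixed.
This leaves open how many samples a given margin requires, whether a uniform bound is needed at all, and whether the robust solutions are the right decisions to choose from.

\subsection{Our Approach and Results}
We answer Problem~\ref{prob} for linear and second-order cone programs.

\begin{thm}[Informal version of Theorems~\ref{thmMain}, \ref{thmLP} and~\ref{thmSDP}]
Let \eqref{nominal} be a linear or second-order cone program of size $N$.
Algorithm~\ref{algo} solves only robust problems and is not given $t$, $\lambda$ or $\Sigma^*$.
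For constant error, it meets every target $t$ at every margin $\lambda$ once it has
\[
O\bigl(n^*(t,\lambda)\log^2(Nd)+d\bigr)
\]
samples.
The term $d$ is absent if $\Sigma^*$ is known.
No rule for choosing the scale improves the factor $\log^2(Nd)$ on all linear programs.
On some semidefinite programs, every such rule loses a factor polynomial in the size.
\end{thm}

The proof has two steps.
We find a condition under which robust optimization succeeds.
We then show that, where the condition fails, every algorithm with somewhat fewer samples fails.

\subsubsection{New Inequality on Projections}
Let $A$ be the closure of the set of parameters for which no decision of cost at most $t$ is feasible.
This set is convex, and a truly feasible decision of cost at most $t$ defines a hyperplane that separates $\theta^*$ from $A$.
Robust optimization proposes the hyperplane obtained by projecting $\hat\theta_n$ onto $A$ in the norm $\|\cdot\|_{\Sigma^{*-1}}$.
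Let $J$ be the expected Jacobian of this projection at $\hat\theta_n$, and put
\begin{align}
\Lambda_n(\theta^*)^2:=1+\tr J(I-J)+\sqrt{\tr(I-J)}. \label{defLambda}
\end{align}
We show in Section~\ref{secSuff} that the proposed hyperplane separates, with enough room to be validated, when the distance from $\theta^*$ to $A$ is at least $20\Lambda_n(\theta^*)/\sqrt n$.
Theorem~\ref{thmFormula} shows that this condition determines $n^*$ up to the logarithmic factor.

For a linear program, $A$ is a polyhedron and the Jacobian is the projector onto the directions of the face that is hit.
Then $\tr(I-J)$ is the expected codimension of that face, and $\tr J(I-J)$ is the variance of the projector.
Thus uncertainty about the face is paid for in full, while its codimension enters only through a square root.

\begin{ex}\label{exBall}
Maximize $z$ subject to $\theta^\top x\ge z$ over the unit ball, with $\Sigma^*=I$ and target $z\ge z_0>0$.
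Then $A$ is the ball of radius $z_0$, and Gaussian integration by parts gives $\tr J\le z_0\sqrt{nd}$.
By Theorem~\ref{thmFormula},
\[
n^*=O\bigl(1+\sqrt d/\lambda^2+dz_0^2/\lambda^4\bigr).
\]
For $z_0\le\lambda d^{-1/4}$ this improves Fact~\ref{factBase} by a factor $\sqrt d$.
With $\sqrt d/\lambda^2$ samples, the uniform error over any spherical cap of fixed angle is still of order $d^{1/4}\lambda$, far above the margin. \qed
\end{ex}

\subsubsection{Gaussian Vectors in Conic Lifts}
In Section~\ref{secNec} we turn a failure of the condition into a prior on which every algorithm fails.
The main prior is Gaussian, with covariance essentially proportional to $J$, and its samples are far from $A$.
Its posterior mean fluctuates like a multiple of the linear part of the projected sample mean.
If the posterior mean lies in $A$, no hyperplane separates with posterior probability above $1/2$.

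We therefore need to know when the linear part of an $A$-valued random vector stays in $A$.
We prove that it does, up to a negligible error and after shrinking by a logarithmic factor, whenever $A$ is the projection of a set described by few small conic constraints.
This is the only place where the type of the program matters.

\subsection{Related studies}
Uncertainty sets are commonly calibrated as confidence regions~\cite{BGK,DY}.
Localization gives better upper bounds~\cite{OT,YM}.
Lam and Qian~\cite{LQ} instead compute a path of robust solutions and select one on held-out data.
Algorithm~\ref{algo} is a version of their procedure.
They prove feasibility guarantees and asymptotic optimality within the path; our contribution is the comparison with all algorithms at finite sample sizes.

Other optimality results concern different regimes or criteria.
Van Parys, Mohajerin Esfahani and Kuhn~\cite{VEK} prove that distributionally robust optimization is optimal in a large-deviations limit.
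Gupta~\cite{Gupta} studies asymptotically optimal Bayesian ambiguity sets.
For linear objectives, Yang and Yuan~\cite{YY} show that the global minimax regret is governed by a Gaussian width, and they study local rates in fixed dimension.
Regret carries no feasibility requirement, and Example~\ref{exBall} shows that our problem behaves differently.
Minimax rates for testing convex hypotheses have been found for particular sets and cones~\cite{BCG,WWG}.
Our algorithms must also exhibit a separating hyperplane.
The lower bound for the square-root term in~\eqref{defLambda} adapts the classical argument for signal detection~\cite{IS}.

The trace of the Jacobian of a projection is the usual notion of degrees of freedom in constrained regression~\cite{MW}.
Lemma~\ref{lemCloud} is a one-sided analogue of Pisier's bound on the $K$-convexity constant of symmetric bodies~\cite{Pisier}.
Gaussian analysis of the factors of a conic lift was used by Fawzi~\cite{Fawzi} and by Song and Parrilo~\cite{SP} to bound extension complexity from below.
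Here we use it to construct a hard prior.

\section{Preliminary}\label{secPre}
We write $|\cdot|$ for the Euclidean norm and $\|X\|_2:=(\E|X|^2)^{1/2}$.
The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

\subsection{Technical lemmas}
The first two lemmas are standard.

\begin{lem}[Stein's identity and the Poincar\'e inequality; see~\cite{BLM,Ver}]\label{lemGauss}
Let $W\sim\cN(0,S)$, and let $\phi$ be a locally Lipschitz map whose Jacobian grows at most polynomially.
Then
\[
\E[\phi(W)W^\top]=\E[\nabla\phi(W)]S,\qquad
\E|\phi(W)-\E\phi(W)|^2\le\E\tr\bigl(\nabla\phi(W)S\nabla\phi(W)^\top\bigr).
\]
\end{lem}

\begin{lem}[Level-one inequality]\label{lemLevel}
Let $G\sim\cN(0,I)$, and let $\phi$ be a random variable with $0\le\phi\le K$ and $\E\phi=1$.
Then $|\E[\phi G]|\le\sqrt{2\log K}$.
\end{lem}

The next lemma is a soft form of outlier removal~\cite{DV}, with weights of the kind used in robust estimation of scatter~\cite{Mar}.
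It keeps condition numbers out of our bounds.

\begin{lem}\label{lemWeight}
Let $U$ be a random positive semidefinite matrix of order at most $k$ that takes finitely many values, and let $\eta\in(0,1)$.
There is a function $\omega=\omega(U)\in[0,1]$ such that $\E\omega\ge1-\eta$ and $\omega U\preceq(k/\eta)\E[\omega U]$ almost surely.
\end{lem}

\subsection{Size of the program and estimation accuracy}
We measure a program by the size of a conic description of its domain.

\begin{assump}\label{assump}
We have $\cX=\{x\mid\exists y:\ B_i(x,y)\succeq O,\ i=1,\dots,N\}$, where each $B_i$ is an affine map into symmetric matrices of order at most $r$.
\end{assump}

Linear programs have $r=1$.
Second-order cone programs have $r=2$, because a $k$-dimensional second-order cone can be written with $O(k)$ blocks of order two~\cite{BN}.
We put
\[
L:=\log(eNrd),\qquad\kappa:=L(r+L),
\]
so that $\kappa=O(L^2)$ in both cases.

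We need only a rough estimate $\hat\Sigma$ of the covariance:
\begin{align}
\hat\Sigma\preceq\Sigma^*\preceq2\hat\Sigma. \label{cov}
\end{align}
Three quarters of the sample covariance of $C(d+\log(1/\delta))$ samples satisfies~\eqref{cov} with probability at least $1-\delta/2$; see~\cite[Chapter~4]{Ver}.

\section{Evaluation of Robust Solutions}\label{secEval}
In this section we use coordinates in which the shape of the ellipsoid is $I$.

\subsection{Geometric characterization}
Fix a target $t$ such that $\cX_t:=\{x\in\cX\mid f(x)\le t\}$ is nonempty, and define
\[
A:=\{\vartheta\mid g(x,\vartheta)\le0\ \ \forall x\in\cX_t\},\qquad
A^-:=\{\vartheta\mid g(x,\vartheta)<0\ \ \forall x\in\cX_t\}.
\]
We call such a target \emph{regular} if $A^-\ne\emptyset$.
In that case let $\Pi$ be the Euclidean projection onto $A$, and let $D(y):=|y-\Pi(y)|$.

\begin{lem}\label{lemGeo}
Let $\mu>0$ and $y\in\bR^d$.

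(i) If $t$ is not regular, then $F(\mu;y,I)\le t$.

(ii) If $t$ is regular, then $A^-$ is dense in $A$, and $F(\mu;y,I)\le t$ if and only if $D(y)\ge\mu$.

(iii) Let $t$ be regular, let $\eta:=D(y)-\mu\ge0$, and let $x$ be a robust solution with center $y$ and scale $\mu$.
Then $v(x)\ne0$, and for every $\theta$,
\[
\frac{g(x,\theta)}{|v(x)|}\ge\frac{\ip{y-\Pi(y)}{\theta-\Pi(y)}}{D(y)}-\eta-\sqrt{\frac{2\eta}{D(y)}}\,|y-\theta|.
\]
\end{lem}

For the rest of the section, $t$ is regular.

\subsection{Sufficient condition for robust optimization}\label{secSuff}
Fix $\theta\in\bR^d$, and let the estimation error be $W\sim\cN(0,S)$ with $I\preceq S\preceq2I$.
The projection $\Pi$ is the $1$-Lipschitz gradient of a convex function, so $\nabla\Pi$ is almost everywhere symmetric with $O\preceq\nabla\Pi\preceq I$.
Define
\begin{gather*}
P:=\Pi(\theta+W),\qquad V:=\theta+W-P,\qquad a:=\E P,\qquad\rho:=|\theta-a|,\\
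J:=\E\nabla\Pi(\theta+W),\qquad H:=I-J,\qquad\tau:=\tr JH,\qquad\nu:=\tr H,
\end{gather*}
and let $R:=P-a-JW$ be the nonlinear part of $P$.

\begin{lem}\label{lemMoments}
(i) $\E|R|^2\le2\tau$ and $\E|V-\E V|^2\le2\nu$.

(ii) $\ip{V}{P-a}\ge0$ and $\E\ip{V}{P-a}\le2\tau$.

(iii) $D(\theta)\le\rho\le D(\theta)+\sqrt{2\tau}$.
\end{lem}

Let $M$, with $1\le M\le20\sqrt{\log(ed)}$, be the true margin that we want a robust solution to have.
Our condition is
\begin{align}
D(\theta)^2\ge400\bigl(\tau+M\sqrt\nu+M^2\bigr). \label{cond}
\end{align}

\begin{prop}\label{propUpper}
If \eqref{cond} holds, then with probability at least $3/4$ we have $|V|\ge1$ and $\ip{V}{\theta-P}\ge2M|V|$.
\end{prop}

\subsection{Necessity of the condition for all algorithms}\label{secNec}
We now impose Assumption~\ref{assump}.
Conic duality transfers the description of $\cX$ to $A$.

\begin{lem}\label{lemLift}
There is an affine space $\cL$ such that $A=\{\vartheta\mid\exists U\succeq O:\ (\vartheta,U)\in\cL\}$, where $U$ ranges over block-diagonal matrices with at most $N+2$ blocks of order at most $r$.
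\end{lem}

The following lemma is the main geometric step.

\begin{lem}\label{lemCloud}
Let $G\sim\cN(0,I_d)$, and let $X$ be an $A$-valued random vector on the same probability space with $\E|X-\E X|^2\le2d$.
If $\xi$ is a centered Gaussian vector with covariance at most $(c/\kappa)I$, then with probability at least $0.99$,
\[
D\bigl(\E X+\E[XG^\top]\xi\bigr)\le10^{-5}/\sqrt d.
\]
\end{lem}

Applying it to $X=P$ leads to a converse of Proposition~\ref{propUpper}.

\begin{prop}\label{propLower}
Suppose that $D(\theta)>0$, that \eqref{cond} fails, and that $\sigma^2\ge C\kappa$.
Then no rule that observes $Y\sim\cN(\vartheta,\sigma^2I)$ has both of the following properties for all $\vartheta$ with $|\vartheta-\theta|\le C\sqrt d$.

(a) If $\vartheta\in A^-$, it returns a point of $\cX_t$ with probability at most $1/3$.

(b) If $D(\vartheta)\ge2D(\theta)$, it returns an $x\in\cX_t$ with $g(x,\vartheta)\ge0$ with probability at least $2/3$.
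\end{prop}

\section{Validated Robust Optimization}\label{secAlgo}
\subsection{Two-step algorithm}
Algorithm~\ref{algo} divides its samples into two halves.
The first half is cut into $Q$ batches of size $n_0$, and each batch produces robust solutions on a grid of scales.
The second half tests these candidates.
The algorithm computes neither $A$ nor $J$.

\begin{algorithm}[t]
\caption{Robust optimization with a validated scale}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $\delta$, $\hat\Sigma$, and $2Qn_0$ samples, where $Q=\lceil\log_2(4/\delta)\rceil$
\ENSURE A point of $\cX$, or abstention
\STATE Put $M=20\sqrt{\log(ed)}$ and $\mu_j=j/(200d)$ for $j=1,\dots,j_{\max}:=\lceil5000d^{3/2}\rceil$.
\STATE Compute the means $y_1,\dots,y_Q$ of $Q$ disjoint batches of size $n_0$, and the mean $\bar y$ of the remaining samples.
\FORALL{$q\le Q$ and $j\le j_{\max}$}
\STATE Solve \eqref{robust} with center $y_q$, shape $\hat\Sigma/n_0$ and scale $\mu_j$. If it is feasible, record one solution as a candidate.
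\ENDFOR
\STATE Output a cheapest candidate with $g(x,\bar y)\ge(M/2)\|v(x)\|_{\hat\Sigma/n_0}$. Abstain if there is none.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}
We can now state the main result.

\begin{thm}\label{thmMain}
Suppose that Assumption~\ref{assump} holds, and let $0<\delta\le1/3$.
Let $\hat\Sigma$ be independent of the samples given to Algorithm~\ref{algo} and satisfy~\eqref{cov} with probability at least $1-\delta/2$.
Then the algorithm satisfies (S) for every $n_0$, and it satisfies (T) for every $t$ and $\lambda$ such that
\[
n_0\ge C\kappa\,n^*(t,\lambda).
\]
Hence $O\bigl(\kappa\,n^*(t,\lambda)\log(1/\delta)+d\bigr)$ samples suffice in total.
\end{thm}

In particular, suppose that some algorithm satisfies (S) and has value-at-risk at most $F(\lambda;\theta^*,\Sigma^*)$ for all $\theta^*$, using $n$ samples and error $1/3$.
Then Algorithm~\ref{algo} does the same, with the same $\lambda$, using $O(\kappa n+d)$ samples.

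The proof runs Proposition~\ref{propLower} backwards.
The existence of a good algorithm forces \eqref{cond} to hold at batch size $n_0$, and Proposition~\ref{propUpper} then supplies a good candidate.
The same argument gives a formula for $n^*$.

\begin{thm}\label{thmFormula}
Suppose that Assumption~\ref{assump} holds and that $t$ is regular.
Let $\operatorname{dist}$ denote distance in the norm $\|\cdot\|_{\Sigma^{*-1}}$.
Let $\bar n$ be the largest integer $n\ge1$ for which some $\theta$ satisfies
\[
\lambda\le\operatorname{dist}(\theta,A)<20\Lambda_n(\theta)/\sqrt n,
\]
and let $\bar n=1$ if there is no such integer.
Then
\[
c\,\bar n/\kappa\le n^*(t,\lambda)\le C\bar n.
\]
\end{thm}

\begin{rmk}
Theorem~\ref{thmMain} is local.
To prove (T) at a given $\theta^*$, we use the guarantees of the competing algorithm only within distance $C\sqrt{d/n_0}$ of $\theta^*$, so the competitor may be designed for that ellipsoid.
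Computationally, Algorithm~\ref{algo} solves $O(d^{3/2}\log(1/\delta))$ convex programs, each with one second-order cone constraint added to $\cX$.
We have not tried to make the constants practical.
\end{rmk}

\section{Limits of Robust Optimization}\label{secLimits}
The two programs below maximize a variable $z$, so $f=-z$.
Robust solutions are taken with center $\hat\theta_n$ and the true shape $\Sigma^*=I$.
The negative statements hold for all scales at once, so they cover even a scale chosen with knowledge of $\theta^*$.
Replacing $\Sigma^*$ by $kI$ multiplies all sample sizes by $k$.

\subsection{Portfolio optimization}
The first program is a variant of the portfolio problem in~\cite{YM}, with returns measured against the equally weighted portfolio:
\begin{align}
\max z\quad\text{s.t.}\quad\theta^\top(x-\one/d)\ge z,\quad x\ge0,\quad\one^\top x=1,\quad0\le z\le1. \label{portfolio}
\end{align}
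Here $\kappa$ is of order $\log^2d$.

\begin{thm}\label{thmLP}
For every sufficiently large even $d$, there are $t$, $\lambda$ and $\theta^*$ for~\eqref{portfolio} such that $n^*(t,\lambda)\le2$, $F(\lambda;\theta^*,I)\le t$, and the following holds.
If $1\le n\le c\log^2d$, then with probability at least $0.9$ every robust solution of cost at most $t$ violates the true constraint.
\end{thm}

Robust solutions that promise only a small excess return spread their weight over almost all assets.
A portfolio concentrated on the best-looking assets turns the same weak signal into a return larger by a factor of order $\log d$.

\subsection{Semidefinite programs}
Let $\mathbf S^m$ be the symmetric matrices with the Frobenius inner product, and define
\[
A_0:=\frac1m\Bigl\{\Bigl(u,\ m^{-1/8}\bigl(U-\tfrac1{2m}I\bigr)\Bigr)\in\bR^m\times\mathbf S^m\Bigm|U\succeq uu^\top,\ \tr U\le1\Bigr\}.
\]
Let $A$ be the product of $B:=m^5$ copies of $A_0$, and let $h_A$ be its support function.
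The origin is interior to $A$, so the program
\begin{align}
\max z\quad\text{s.t.}\quad\ip{\theta}{x}\ge z,\quad h_A(x)\le1,\quad0\le z\le m \label{sdp}
\end{align}
has a compact domain.
By semidefinite duality it satisfies Assumption~\ref{assump} with $r=m+1$, $N=O(m^5)$ and $d=O(m^7)$.
For the target $t=-1$, the set $A$ agrees with that of Section~\ref{secEval}.

\begin{thm}\label{thmSDP}
For every sufficiently large $m$, there are $\lambda$ and $\theta^*$ for~\eqref{sdp} such that $n^*(-1,\lambda)\le2$, $F(\lambda;\theta^*,I)\le-1$, and the following holds.
If $1\le n\le cm^{1/4}$, then with probability at least $0.9$ every robust solution with $z\ge1$ violates the true constraint.
\end{thm}

The better decision is, up to normalization, a cubic polynomial in the data.
Its matrix coordinates contain a quadratic term that greatly lowers $h_A$ and has little effect on the true return.

\section{Concluding remarks}
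On each linear or second-order cone program with one uncertain constraint, no method can save more than a squared logarithmic factor of data over robust optimization with a well-chosen scale.
On semidefinite programs, other decisions can be much better than all robust solutions.
The worst loss for blocks of order $r$ lies between $r^{1/4}$ and $r$ up to logarithms, and we do not know the exponent.

Unlike the asymptotic result of~\cite{YM}, our theorems assume Gaussian samples, a convex domain and a single uncertain constraint.
The last assumption cannot simply be dropped when all constraints share one scale.
Add to Example~\ref{exBall} a constraint $\theta_0\ge0$ on a new independent coordinate.
Testing that coordinate separately keeps $n^*=O(1+\sqrt d/\lambda^2)$ for $z_0\le\lambda d^{-1/4}$.
At $|\theta^*|=\theta_0^*=2\lambda$, however, a common scale must satisfy $|\hat\theta_n|-2\lambda\le\mu\le\hat\theta_{n,0}$, which requires $n$ of order $d/\lambda^2$.
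Determining $n^*$ for several uncertain constraints remains open.

\appendix
\section{Proofs}
\subsection{Proofs for the statements in Section~\ref{secPre}}

\begin{proof}[Proof of Lemma~\ref{lemLevel}]
Let $u=\E[\phi G]$.
Jensen's inequality for the density $\phi$ gives $e^{|u|^2}\le\E[\phi e^{\ip uG}]\le Ke^{|u|^2/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemWeight}]
Let $K=k/\eta$ and $\varepsilon>0$.
For $T\succ O$, put $\omega_T=(1+\tr(T^{-1}U)/K)^{-1}$.
The continuous map $T\mapsto\varepsilon I+\E[\omega_TU]$ sends the compact convex set $\{T\mid\varepsilon I\preceq T\preceq\varepsilon I+\E U\}$ to itself, so it has a fixed point $T$.
Since $U\preceq\tr(T^{-1}U)T$, we have
\[
\omega_TU\preceq KT=K\bigl(\varepsilon I+\E[\omega_TU]\bigr).
\]
Moreover, $1-\omega_T=\omega_T\tr(T^{-1}U)/K$, so
\[
1-\E\omega_T=\tr\bigl(T^{-1}\E[\omega_TU]\bigr)/K\le k/K=\eta.
\]
Now let $\varepsilon\to0$ along a sequence on which the finitely many values of $\omega_T$ converge.
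\end{proof}

\subsection{Proofs for the statements in Section~\ref{secEval}}

\begin{proof}[Proof of Lemma~\ref{lemGeo}]
Let $\psi(\vartheta)=\max_{x\in\cX_t}g(x,\vartheta)$, which is finite and convex.
The set $A^-=\{\psi<0\}$ is open, and it is dense in $A=\{\psi\le0\}$ if it is nonempty.
By the minimax theorem,
\[
\max_{x\in\cX_t}\bigl(g(x,y)-\mu|v(x)|\bigr)=\min_{|\vartheta-y|\le\mu}\psi(\vartheta).
\]
Hence $F(\mu;y,I)\le t$ exactly when the ball of radius $\mu$ about $y$ misses $A^-$.
This proves (i) and (ii).

In (iii), we have $x\in\cX_t$ by (ii).
The function $g(x,\cdot)$ is negative on $A^-$ and nonnegative at $y$, so $v(x)\ne0$.
Put $e'=v(x)/|v(x)|$ and $e=(y-\Pi(y))/D(y)$.
From $g(x,y)\ge\mu|v(x)|$ and $g(x,\Pi(y))\le0$ we get $\ip{e'}{e}\ge\mu/D(y)$, that is, $|e-e'|^2\le2\eta/D(y)$.
Therefore
\[
\frac{g(x,\theta)}{|v(x)|}\ge\mu+\ip{e'}{\theta-y}\ge D(y)+\ip{e}{\theta-y}-\eta-|e-e'|\,|y-\theta|.
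\]
The first two terms on the right add up to $\ip{e}{\theta-\Pi(y)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemMoments}]
We use repeatedly that $a\in A$ and that
\begin{align}
\ip{V}{p-P}\le0\quad\text{for all }p\in A. \label{normal}
\end{align}
Stein's identity gives $\E[RW^\top]=O$.
Also $\E R=0$, and
\begin{align}
V=(\theta-a)+HW-R. \label{decomp}
\end{align}

(i) Since $(\nabla\Pi)^2\preceq\nabla\Pi$, the Poincar\'e inequality gives $\E|P-a|^2\le\tr SJ$.
As $JH\succeq O$, it follows that
\[
\E|R|^2=\E|P-a|^2-\tr SJ^2\le\tr SJH\le2\tau.
\]
The same inequality for the map $y\mapsto y-\Pi(y)$ gives $\E|V-\E V|^2\le\tr SH\le2\nu$.

(ii) Nonnegativity follows from \eqref{normal}.
By \eqref{decomp},
\[
\E\ip{V}{P-a}=\E\ip{HW-R}{JW+R}=\tr SJH-\E|R|^2\le2\tau.
\]

(iii) The first inequality holds because $a\in A$.
For the second,
\[
\rho^2=\E\ip{V}{\theta-\Pi(\theta)}+\E\ip{V}{\Pi(\theta)-P}+\E\ip{V}{P-a}\le\rho D(\theta)+2\tau.\qedhere
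\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propUpper}]
The variable $\ip{V}{\theta-a}$ has mean $\rho^2$ and, by the Poincar\'e inequality, variance at most $2\rho^2$.
By Lemma~\ref{lemMoments} and the inequalities of Chebyshev and Markov, each of
\[
\ip{V}{\theta-a}\ge\rho^2-5\rho,\qquad\ip{V}{P-a}\le25\tau,\qquad|V|\le\rho+5\sqrt\nu
\]
fails with probability at most $2/25$.
Suppose that all three hold.
Since $\rho\ge D(\theta)$, condition \eqref{cond} gives $\rho\ge20M$, $\tau\le\rho^2/400$ and $M\sqrt\nu\le\rho^2/400$.
Thus $|V|\ge\rho-5\ge1$, and
\[
\ip{V}{\theta-P}\ge\rho^2-5\rho-25\tau\ge\rho^2/2\ge2M(\rho+5\sqrt\nu)\ge2M|V|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemLift}]
Add the block $B_{N+1}=t-f(x)$, and let $\mathcal S$ be the set of pairs $(x,y)$ that satisfy all $N+1$ constraints.
Take a point $w_0$ in the relative interior of $\mathcal S$.
If $B_i(w_0)e=0$, then the nonnegative affine function $e^\top B_i(\cdot)e$ vanishes on $\mathcal S$.
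Hence $B_i(\cdot)e$ vanishes on $\mathcal S$ and on its affine hull.
We may therefore restrict to this affine hull and compress each $B_i$ to the range of $B_i(w_0)$.
This leaves $\mathcal S$ unchanged and makes $w_0$ strictly feasible.

Under strict feasibility, conic duality~\cite{BN} says that an affine function is nonnegative on $\mathcal S$ if and only if it equals $U_0+\sum_i\tr(U_iB_i(\cdot))$ on the affine hull, for some scalar $U_0\ge0$ and matrices $U_i\succeq O$.
Apply this to $-g(\cdot,\vartheta)$.
The resulting identity is an affine condition on $(\vartheta,U_0,\dots,U_{N+1})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemCloud}]
Put $\zeta=10^{-5}/\sqrt d$.
We can approximate $X$ in $L^2$ by $A$-valued vectors with finitely many values.
It thus suffices to prove the bound $\zeta/2$, with probability at least $0.995$, when $X$ takes finitely many values and $\E|X-\E X|^2\le3d$.
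In this proof, $\E$ never integrates over $\xi$.

By Lemma~\ref{lemLift}, choose $U=U(X)\succeq O$ with $(X,U)\in\cL$.
Apply Lemma~\ref{lemWeight} with $\eta=(c_1\zeta/d)^4$, where $c_1$ is a small constant.
Put $p=\omega/\E\omega$, $\bar U=\E[pU]$ and $K=(N+2)r/\eta$.
Then
\[
0\le p\le2,\qquad\E(p-1)^2\le\frac1{\E\omega}-1\le2\eta,\qquad pU\preceq K\bar U,\qquad\log K\le CL.
\]
Define the signed weight
\[
p_\xi=p\bigl(1+\ip{G-\E[pG]}{\xi}\bigr).
\]
It has mean one, so $(\E[p_\xi X],\E[p_\xi U])\in\cL$.

We first show that $\E[p_\xi U]\succeq O$ with high probability.
Fix a block $i$.
The matrix $pU_i$ vanishes on the kernel of $\bar U_i$, so we may work on the range of $\bar U_i$.
If $e^\top\bar U_ie=1$, then $\phi=p\,e^\top U_ie$ has mean one and lies in $[0,K]$, and
\[
e^\top\bigl(\E[p_\xi U_i]-\bar U_i\bigr)e=\ip{\E[\phi G]-\E[pG]}{\xi}.
\]
By Lemma~\ref{lemLevel}, this is a centered Gaussian variable with variance at most $8c\kappa^{-1}\log K\le Cc/(r+L)$.
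Take a $1/4$-net, with at most $9^r$ points, of the unit sphere of the norm $\|\cdot\|_{\bar U_i}$.
The maximum absolute value of a quadratic form on the sphere is at most twice its maximum on the net.
If $c$ is small, a union bound shows that, with probability at least $0.998$, the displayed variable has absolute value at most $1/2$ at all of the at most $(N+2)9^r$ net points.
On this event $\E[p_\xi U]\succeq O$, and hence $\E[p_\xi X]\in A$.

It remains to compare this point with the one in the statement.
Their difference is $\E[\Delta(X-\E X)]$, where
\[
\Delta=p_\xi-1-\ip G\xi=(p-1)\bigl(1+\ip G\xi\bigr)-p\ip{\E[pG]}{\xi}.
\]
We have $\E(p-1)^4\le2\eta$ and $|\E[pG]|=|\E[(p-1)G]|\le\sqrt{2\eta}$.
H\"older's inequality gives $\|\Delta\|_2\le C\eta^{1/4}(1+|\xi|)$.
With probability at least $0.998$ we have $|\xi|\le C\sqrt d$.
The difference then has norm at most $C\eta^{1/4}d$, which is at most $\zeta/2$ if $c_1$ is small.
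\end{proof}

\begin{proof}[Proof of Proposition~\ref{propLower}]
Write $D_0=D(\theta)$, and suppose that a rule has properties (a) and (b).
We begin with three observations.

First, $\tau,\nu\le d$ and \eqref{cond} fails, so $D_0$ and $\rho$ are $O(\sqrt d)$.
Each prior below has mean within $O(\sqrt d)$ of $\theta$ and covariance at most $10^8I$.
It therefore gives mass at least $0.99$ to the ball in the statement.
Call such a prior \emph{far} if $D(\vartheta)\ge2D_0$ with probability at least $0.99$.
Under a far prior, (b) implies that the rule returns a feasible point of $\cX_t$ with probability at least $0.98\cdot2/3>0.65$.

Second, (a) extends by continuity to the points of $A$ in the interior of the ball.
We thus have a contradiction if the law of $Y$ under a far prior is within total variation distance $0.1$ of its law at such a point.

Third, suppose that $D_0\ge10^5$, that $\vartheta$ is Gaussian with covariance at most $10^8I$, and that $\|D(\vartheta)\|_2\ge4D_0$.
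By the Poincar\'e inequality, $D(\vartheta)$ has standard deviation at most $10^4$, so Chebyshev's inequality shows that the prior is far.
To bound $\|D(\vartheta)\|_2$ from below, we couple $\vartheta$ with $W$.
For any coupling, Lemma~\ref{lemMoments}(ii) and \eqref{normal} give
\begin{align}
\E\ip{V}{\vartheta-a}-2\tau\le\E\ip{V}{\vartheta-P}\le\E\ip{V}{\vartheta-\Pi(\vartheta)}\le\bigl\|\E[V\mid\vartheta]\bigr\|_2\,\|D(\vartheta)\|_2. \label{dual}
\end{align}
Since $S\succeq I$, we can write $W=G+W'$, where $G\sim\cN(0,I)$ is independent of the Gaussian vector $W'$.
Stein's identity gives $\E[PG^\top]=J$ and $\E[VG^\top]=H$.

\emph{Case 1: $D_0\le10^5M$.}
The point mass at $2\theta-\Pi(\theta)$ is far, and this point is at distance $2D_0$ from $\Pi(\theta)\in A$.
The total variation distance between the two laws of $Y$ is at most $D_0/\sigma$.
As $M^2\le400\kappa$, this is at most $0.1$ when $C$ is large.

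In the other cases $D_0>10^5M$, so the failure of \eqref{cond} implies $D_0^2\le1200\max(\tau,M\sqrt\nu)$.

\emph{Case 2: $1200\tau<D_0^2\le1200M\sqrt\nu$.}
Here $D_0\le\sqrt\nu$ and $2\tau\le D_0^2$.
Hence $\tr H^2=\nu-\tau\ge\nu/2$.
By Lemma~\ref{lemMoments}, $\rho\le2D_0$ and $\|V\|_2^2\le\rho^2+2\nu\le6\nu$.
Let
\[
\vartheta=a+sHG,\qquad s=22D_0/\sqrt\nu\le22.
\]
The left side of \eqref{dual} is $s\tr H^2-2\tau\ge10D_0\sqrt\nu$.
Thus $\|D(\vartheta)\|_2\ge4D_0$, and the prior is far.
Under it, $Y\sim\cN(a,\sigma^2I+s^2H^2)$.
The Kullback--Leibler divergence of this law from $\cN(a,\sigma^2I)$ is at most
\[
\frac{s^4\tr H^4}{4\sigma^4}\le\frac{22^4D_0^4}{4\nu\sigma^4}\le\frac{22^4\cdot1200^2M^2}{4\sigma^4}.
\]
Pinsker's inequality gives a contradiction when $C$ is large.

\emph{Case 3: $D_0^2\le1200\tau$.}
Let $G'$ and $G''$ be further independent standard Gaussian vectors.
Put $\beta=6000$, $s=10^{-3}/\sqrt d$, and
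\[
G_1=J^{1/2}G+H^{1/2}G',\qquad\vartheta=a+\beta J^{1/2}G_1+sG''.
\]
Then $G_1$ is standard Gaussian, and $\vartheta\sim\cN(a,\Gamma)$ with $\Gamma=\beta^2J+s^2I$.
We have $\E\ip{V}{\vartheta-a}=\beta\tau$ and $\E[W\mid G_1,G'']=J^{1/2}G_1$.
By \eqref{decomp} and Lemma~\ref{lemMoments},
\[
\bigl\|\E[V\mid\vartheta]\bigr\|_2\le\bigl\|\E[V\mid G_1,G'']\bigr\|_2\le\rho+\sqrt{\tr H^2J}+\sqrt{2\tau}\le40\sqrt\tau.
\]
Now \eqref{dual} gives $\|D(\vartheta)\|_2\ge149\sqrt\tau\ge4D_0$, so the prior is far.

Given $Y$, the posterior is Gaussian with covariance $(\Gamma^{-1}+\sigma^{-2}I)^{-1}\succeq s^2I/2$ and mean
\[
\bar\vartheta=a+J(\beta^2\xi)+s^2\xi,\qquad\xi=(\Gamma+\sigma^2I)^{-1}(Y-a).
\]
The vector $\xi$ is centered Gaussian with covariance at most $\sigma^{-2}I$.
Since $\sigma^2\ge C\kappa$, Lemma~\ref{lemCloud} applies to $X=P$ and $\beta^2\xi$.
Also $|\xi|\le10\sqrt d$ with probability at least $0.99$.
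Hence $D(\bar\vartheta)\le s/100+s/100=s/50$ with probability at least $0.98$.

On this event, let $x\in\cX_t$ be any output of the rule.
If $v(x)=0$, then $g(x,\cdot)<0$ everywhere because $t$ is regular.
Otherwise, $g(x,\vartheta)/|v(x)|$ has a Gaussian posterior with mean at most $s/50$ and standard deviation at least $s/\sqrt2$.
It is nonnegative with probability at most $0.52$.
The rule therefore succeeds with probability at most $0.54<0.65$, a contradiction.
\end{proof}

\subsection{Proofs for the statements in Section~\ref{secAlgo}}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Condition on a value of $\hat\Sigma$ that satisfies \eqref{cov}, and change coordinates so that $\hat\Sigma/n_0=I$.
Each batch mean is then distributed as $y=\theta^*+W$, with $W\sim\cN(0,S)$ and $I\preceq S=\Sigma^*/n_0\preceq2I$.

The candidates are independent of $\bar y$, whose covariance is at most $2I/Q$.
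Hence all of them satisfy $|g(x,\bar y)-g(x,\theta^*)|\le M|v(x)|/2$, except with probability
\[
2Qj_{\max}e^{-QM^2/16}=2Qj_{\max}(ed)^{-25Q}\le2^{-Q}\le\delta/4.
\]
On this event, every candidate that passes the test is truly feasible, which proves (S).
Moreover, every candidate with $g(x,\theta^*)\ge M|v(x)|$ passes.
To prove (T), it suffices to show that each batch yields such a candidate in $\cX_t$ with probability at least $1/2$.
The total failure probability is then at most $\delta/2+\delta/4+2^{-Q}\le\delta$.

Suppose that $F(\lambda;\theta^*,\Sigma^*)\le t$.
We claim that, if $t$ is regular, then \eqref{cond} holds at $\theta=\theta^*$.
Since $\sqrt{n_0}\,|v|\le\|v\|_{\Sigma^*}\le\sqrt{2n_0}\,|v|$, Lemma~\ref{lemGeo}(ii) gives $D(\theta^*)\ge\lambda\sqrt{n_0}>0$.
It also shows that $D(\vartheta)\ge2D(\theta^*)$ implies $F(\lambda;\vartheta,\Sigma^*)\le t$.
Put $\sigma^2=n_0/n^*(t,\lambda)$.
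Adding noise to $Y\sim\cN(\vartheta,\sigma^2I)$ produces the law $\cN(\vartheta,\sigma^2S)$ of the mean of $n^*(t,\lambda)$ samples, and by sufficiency we can generate the samples themselves.
An optimal algorithm thus yields a rule with properties (a) and (b) of Proposition~\ref{propLower}.
As $\sigma^2\ge C\kappa$, the claim follows.

By Markov's inequality, $|W|\le5\sqrt d$ with probability at least $23/25$.
So, with probability at least $1/2$, this bound holds and, if $t$ is regular, so does the conclusion of Proposition~\ref{propUpper}.
Assume this event.

If $F(\mu_{j_{\max}};y,I)\le t$, then the candidate at the largest scale lies in $\cX_t$ and satisfies
\[
g(x,\theta^*)\ge(25\sqrt d-|W|)\,|v(x)|\ge M|v(x)|.
\]
Otherwise, Lemma~\ref{lemGeo} shows that $t$ is regular, and $1\le|V|=D(y)<\mu_{j_{\max}}$.
Choose $j$ with $0\le D(y)-\mu_j\le1/(200d)$.
By the same lemma, the corresponding candidate lies in $\cX_t$ and satisfies
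\[
\frac{g(x,\theta^*)}{|v(x)|}\ge2M-\frac1{200d}-\frac12\ge M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmFormula}]
Since $\Lambda_n^2\le3d$, the number $\bar n$ is finite.
In coordinates with $\Sigma^*/n=I$, condition \eqref{cond} with $S=I$ and $M=1$ reads $\operatorname{dist}(\theta,A)\ge20\Lambda_n(\theta)/\sqrt n$.

The lower bound is trivial if $\bar n=1$.
Otherwise, for $n=\bar n$ the condition fails at some $\theta$ with $\operatorname{dist}(\theta,A)\ge\lambda$.
The reduction to Proposition~\ref{propLower} in the preceding proof then shows that $\bar n/n^*(t,\lambda)<C\kappa$.

For $n=\bar n+1$, the condition holds at every $\theta$ with $\operatorname{dist}(\theta,A)\ge\lambda$.
Let $y$ be the mean of $n$ samples.
Abstain if $D(y)=0$, and otherwise compute a robust solution $x$ with scale $D(y)$.
Return it only if $g(x,\bar y)\ge|v(x)|$, where $\bar y$ is the mean of $9n$ new samples.
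This test accepts an infeasible $x$, or rejects one with $g(x,\theta^*)\ge2|v(x)|$, with probability below $0.01$.
By Proposition~\ref{propUpper} and Lemma~\ref{lemGeo}, both (S) and (T) hold with error at most $0.26$.
\end{proof}

\subsection{Proofs for the statements in Section~\ref{secLimits}}
In these proofs, ``with high probability'' means with probability tending to one as the dimension grows, uniformly in the other parameters.
The letter $Z$ denotes a standard Gaussian vector.

\begin{proof}[Proof of Theorem~\ref{thmLP}]
Put
\[
s=d^{-1/8},\quad\lambda=s\sqrt d/2,\quad\gamma=10^{-3}\sqrt{\log d},\quad T=10\sqrt{\log d},\quad z_0=\gamma s^2/16,\quad t=-z_0.
\]

\emph{Two samples suffice.}
From the first sample $y$, form $d$ candidate portfolios, each paired with $z=z_0$.
For $k=1,\dots,d-1$, one candidate puts equal weights on the $k$ largest coordinates of $y$.
The last has weights proportional to $e^{\gamma y_i}$.
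Return any candidate whose margin $g/|v|$ at the second sample is at least $T/2$.
With high probability, all these margins are within $T/2$ of their true values.
This gives (S).
For (T), it suffices to find a candidate whose true margin is at least $T$.

Let $\theta$ satisfy $F(\lambda;\theta,I)\le t$, and put $\xi_i=\theta_i-\one^\top\theta/d-z_0$.
Then $\sum_i\xi_i=-\gamma\lambda^2/4$, and $y$ equals $\xi+Z$ up to a multiple of $\one$.
A portfolio proportional to $u\ge0$ has true margin $\ip u\xi/|u-\bar u\one|$, where $\bar u$ is the mean of the entries of $u$.
Some portfolio $x$ has $\ip x\xi\ge\lambda|x-\one/d|$, and necessarily $x\neq\one/d$, so $\xi$ has a positive entry.
Hence there is $q>0$ such that the numbers $\zeta_i=\max(\xi_i,-q)$ sum to zero, and some $\xi_i$ is below $-q$.
Since $\ip{x-\one/d}{\zeta}\ge\ip x\xi$, we have $|\zeta|\ge\lambda$.

With high probability, $\max_i|Z_i|\le T/2$.
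If $\max_i\xi_i\ge2T$, the candidate with $k=1$ then has margin at least $T$.

If $q\ge3T$, let $\mathcal I=\{i\mid\xi_i+Z_i\le-q/2\}$.
This proper nonempty set contains every $i$ with $\xi_i\le-q$, and $\zeta_i\le-T$ on it.
The indicator $u$ of its complement defines a candidate, and it satisfies
\[
\ip u\xi=-\sum_{i\in\mathcal I}\zeta_i\ge T|\mathcal I|,\qquad|u-\bar u\one|\le\sqrt{|\mathcal I|}.
\]
Its margin is therefore at least $T$.

Finally, suppose that $\max_i\xi_i<2T$ and $q<3T$.
Let $u_i=\exp(\gamma(\xi_i+Z_i)-\gamma^2/2)$, so that $\E\ip u\xi=\sum_i\xi_ie^{\gamma\xi_i}$.
The function $\varphi(w)=w(e^{\gamma w}-1)$ decreases for $w\le0$, and $\varphi(w)\ge w^2\min(\gamma,1/q)/2$ for $w\ge-q$.
If $q\le1/\gamma$, then
\[
\E\ip u\xi=\sum_i\xi_i+\sum_i\varphi(\xi_i)\ge-\gamma\lambda^2/4+\sum_i\varphi(\zeta_i)\ge\gamma\lambda^2/4.
\]
If $q>1/\gamma$, then $we^{\gamma w}$ decreases for $w\le-q$, so
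\[
\E\ip u\xi\ge\sum_i\zeta_ie^{\gamma\zeta_i}=\sum_i\varphi(\zeta_i)\ge\lambda^2/(6T).
\]
In both cases the mean is at least $d^{0.74}$.
Since $\E u_i^2=e^{2\gamma\xi_i+\gamma^2}$ and $\xi_i<2T$, both $\E|u|^2$ and the variance of $\ip u\xi$ are at most $d^{1.05}$.
The last candidate thus has margin at least $d^{0.2}\ge T$ with high probability.

\emph{Robust solutions fail.}
Let half of the entries of $\theta^*$ be $s$ and the others $-s$.
Equal weights on the positive entries show that $F(\lambda;\theta^*,I)\le-s/2\le t$.
Let $y=\theta^*+Z/\sqrt n$ and $q_0=\frac14\sqrt{(\log d)/n}$, and write $w_\pm=\max(\pm w,0)$.
With high probability,
\[
\ip{\theta^*}{y}\le2s^2d,\qquad|\one^\top y|\le dq_0/2,\qquad\max_iy_i-\one^\top y/d>s,\qquad\frac1d\sum_i(y_i+q_0)_->s.
\]
For the last inequality, a fraction $d^{-1/32-o(1)}$ of the $Z_i$ lie below $-\frac14\sqrt{\log d}-2$, and each contributes at least $n^{-1/2}$ to the sum.

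Assume these inequalities, and let $(x,z)$ be a truly feasible robust solution with $z>0$ at some scale $\mu$.
Feasibility gives $z\le\ip{\theta^*}{x}\le s<1$.
So $z$ is the maximum of $\ip{y}{x-\one/d}-\mu|x-\one/d|$ over the simplex.
In particular, $\mu>0$ and $x\ne\one/d$.
With $k=\mu/|x-\one/d|$, the optimality conditions give a number $q$ such that
\[
kx_i=(y_i+q)_+,\qquad z=\frac1d\sum_i(y_i+q)_-.
\]
Since $z\le s$, we have $q>q_0$, and so $k\ge\sum_i(y_i+q)\ge dq_0/2$.
Using $\one^\top\theta^*=0$, we obtain
\[
k\ip{\theta^*}{x}=\ip{\theta^*}{y}+\sum_i\theta_i^*(y_i+q)_-\le2s^2d+sdz\le3s^2d.
\]
Therefore $z\le24s^2\sqrt{n/\log d}$, which is less than $z_0$ when $n\le c\log^2d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmSDP}]
Put $\lambda^2=C_1m^{-5/8}B$, where $C_1$ is a large constant.

\emph{Two samples suffice.}
For one block $y=(y_1,y_2)\in\bR^m\times\mathbf S^m$, define
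\[
\omega=1+\frac{|y_1|^2-m-2}{\sqrt m},\qquad\phi(y)=\bigl(\omega y_1,\ y_2-m^{-1/4}(y_1y_1^\top-I)\bigr).
\]
Let $y=\vartheta+Z$ and $q(\vartheta)=|\vartheta_1|^2+|\vartheta_2|^2+|\vartheta_1|^4/\sqrt m$.
Since $\E[(|y_1|^2-m-2)y_1]=|\vartheta_1|^2\vartheta_1$, we have
\begin{align}
\E\ip{\phi(y)}{\vartheta}=q(\vartheta)-m^{-1/4}\vartheta_1^\top\vartheta_2\vartheta_1\ge q(\vartheta)/2. \label{gain}
\end{align}
In the definition of $A_0$, we have $y_1^\top Uy_1\ge\ip{u}{y_1}^2$, and $U-I/(2m)$ has nuclear norm at most $2$.
Thus
\[
m\,h_{A_0}(\phi(y))\le\max_{w\in\bR}\bigl(\omega w-m^{-3/8}w^2\bigr)+2m^{-1/8}\bigl(\|y_2\|_{\mathrm{op}}+1\bigr)+|y_1|^2/m.
\]
The maximum equals $m^{3/8}\omega^2/4$.
As $\E\omega^2\le C(1+q(\vartheta))$ and $\E\|y_2\|_{\mathrm{op}}\le C\sqrt m+|\vartheta_2|$, we obtain
\begin{align}
\E h_{A_0}(\phi(y))\le Cm^{-5/8}(1+q(\vartheta)). \label{loss}
\end{align}
The Jacobians of the two components of $\phi$ have operator norms at most $C(m+|y_1|^2)$ and $1+2|y_1|$.
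By the Poincar\'e inequality, the variance of $\ip{\phi(y)}{\vartheta}$ is at most
\[
C|\vartheta_1|^2(m^2+|\vartheta_1|^4)+C|\vartheta_2|^2(m+|\vartheta_1|^2)\le Cm^2\bigl(1+q(\vartheta)^{3/2}\bigr).
\]
The last expression also bounds $\E|\phi(y)|^2$, because $|\phi(y)|^2\le C(m+|y_1|^2)^3/m+2|y_2|^2$.

Let $\Phi$ be obtained by applying $\phi$ to each block of the first sample.
Consider the decision $x=\Phi/h_A(\Phi)$, $z=1$, and return it if its margin $g/|v|$ at the second sample is at least $5$.
This satisfies (S).

Suppose that $F(\lambda;\theta,I)\le-1$, and let $\bar q$ be the sum of $q$ over the blocks of $\theta$.
Since $0\in A$, we have $\bar q\ge|\theta|^2\ge\lambda^2$.
By \eqref{loss}, $\E h_A(\Phi)\le\bar q/1000$ when $C_1$ and $m$ are large, so $h_A(\Phi)\le\bar q/10$ with probability at least $0.99$.
Both $\E|\Phi|^2$ and the variance of $\ip\Phi\theta$ are at most $Cm^2(B+\bar q^{3/2})=o(\bar q^2)$.
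With \eqref{gain}, this shows that the true margin $(\ip\Phi\theta-h_A(\Phi))/|\Phi|$ is at least $10$ with probability at least $0.98$.
This proves (T).

\emph{Robust solutions fail.}
Let $\varrho=\max_{p\in A}|p|$, so that $\sqrt B/m\le\varrho\le2\sqrt B/m\le\lambda$.
Choose $p_0\in A$ with $|p_0|=\varrho$, and put $\theta^*=2\lambda p_0/\varrho$.
Its distance from $A$ is at least $\lambda$, so $F(\lambda;\theta^*,I)\le-1$.

Taking $u=Z_1/|Z_1|$ and $U=uu^\top$ in each block shows that $\E h_A(Z)\ge0.9B/\sqrt m$.
As $h_A$ is $\varrho$-Lipschitz, with high probability we have $h_A(Z)\ge B/(2\sqrt m)$ and $|\ip{\theta^*}{Z}|\le\lambda^2$.
Assume both, and let $y=\theta^*+Z/\sqrt n$.

Let $(x,z)$ be a truly feasible robust solution with $z\ge1$ at some scale $\mu\geq0$.
Then $x\ne0$ and $z\le\ip{\theta^*}{x}\le2\lambda/\varrho<m$.
Put $p=y-\mu x/|x|$.
By optimality, $x$ maximizes $\ip{p}{\cdot}$ over $\{h_A\le1\}$, with value $z$.
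Hence $p\in zA$ and $|p|\le2\lambda$.
Feasibility gives $\ip{\theta^*}{x}\ge1\ge h_A(x)$, and $y-p$ is a nonnegative multiple of $x$.
Therefore
\[
9\lambda^2\ge\ip{\theta^*}{y-p}\ge h_A(y-p)\ge\frac{h_A(Z)}{\sqrt n}-\varrho\,|\theta^*-p|\ge\frac{B}{2\sqrt{mn}}-4\lambda^2.
\]
This forces $\sqrt n\ge m^{1/8}/(26C_1)$, which is false when $n\le cm^{1/4}$.
\end{proof}

\end{document}
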